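# Tilt and Project: Simpler Proofs for Noise-Stage Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Routed Forcing (Su et al., 2026) uses Data-Forcing Distillation (DFD) only at high noise and leaves low noise to Distribution Matching Distillation (DMD). Four propositions support this choice. Two describe DFD at the ends of the noise range. The other two show that, in a three-mode model, DFD has a stable and diverse fixed point while DMD stays trapped near a static video. We prove all four from first principles and simplify the analysis with two devices. (1) *Tilt:* one Gaussian identity supplies every probabilistic estimate in the three-mode model. It replaces both a numerical evaluation of Gaussian tails and a comparison with the linear estimator, and it reduces the trapping result to two inequalities that can be checked by hand. (2) *Project:* the low-noise error is the difference of two orthogonal projections of the same noise vector. This gives the mean-square bound $d/r$ in place of $4d/r$, and the new constant is optimal.

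## 1 Introduction

Streaming video generators are often trained by distilling a diffusion teacher with DMD (Yin et al., 2024), which evaluates the teacher at the student's own samples. DFD (Chen et al., 2026) evaluates it at a real sample instead. Su et al. (2026, Appendix A) explain how the effect of this substitution depends on the noise level. Their paper labels no single statement as its main theorem, so we take their four propositions together as the result to be proved. Most of the work lies in the last two, which separate DFD from DMD.

That separation, however, rests on several unrelated facts. The teacher's pull is bounded by numerically evaluating a truncated lognormal expectation. The repulsion between seeds is bounded by recognizing a minimum mean-squared error (MMSE) and comparing it with a linear estimator. The fixed point needs the monotonicity of the same MMSE, which is used without proof.

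We observe that all three facts concern one quantity: the expected posterior weight of the wrong point in a two-point Gaussian test. Completing a square puts this quantity in a form from which all three can be read off. Our contributions are as follows:

- We prove the DMD trapping result, for the original parameters and box, from this one identity and without evaluating any Gaussian integral numerically.
- We write the DFD gradient as the derivative of an explicit potential, so that stability follows from the signs of its four components.
- We prove the low-noise result by a projection argument, which also gives the optimal constant.

## 2 Related Work

**Distillation and mode collapse.** Chen et al. (2026) introduce DFD and study the mean and variance of its correction to DMD. Soletskyi et al. (2024) study mode collapse of reverse-KL flows on Gaussian mixtures. The closest work is Su et al. (2026), whose proofs are the only earlier ones we know for these statements. The model, the statements, Eq. 8, and the use of per-seed coordinates to show that a box is invariant are theirs. *We keep their conclusions and change the estimates that lead to them.*

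**Estimation in Gaussian noise.** The covariance formula for the derivative of a denoiser is due to Hatsell and Nolte (1971); see also Dytso et al. (2023). The exchange of signal estimation for noise estimation appears in Guo et al. (2011, Eq. 27). It is classical that two orthogonal projections differ by at most one in norm. Our Lemma 1 is the standard change of measure behind the Bhattacharyya and Chernoff bounds (Chernoff, 1952), and the exponential bound on the binary MMSE that it implies is in Carmon et al. (2013, Theorem 8). *None of these tools is new, and we derive each one where we use it.*

## 3 Tilt and Project

We fix notation in §3.1 and prove the Gaussian identity in §3.2. The two noise limits follow in §3.3 and §3.4, and the three-mode model in §3.5. Propositions carry the same numbers as in Su et al. (2026).

### 3.1 Preliminaries

**Setup.** The conditioning signal is fixed and omitted. The teacher distribution on $\mathbb R^d$ has mean $\mu$ and covariance $\Sigma$, and $X$ denotes a sample from it. The real video $x^r$ is a teacher sample, the student output is $x^s=G_\theta(\xi)$, and $\epsilon\sim\mathcal N(0,I_d)$. The variables $\xi,x^r,\epsilon$ are independent, and all second moments are finite.

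**Notation.** We divide the noisy latent $\alpha_t x+\sigma_t\epsilon$ by $\alpha_t$ and write $r=\alpha_t^2/\sigma_t^2>0$. The two queries become

$$y^s=x^s+\epsilon/\sqrt r,\qquad y^r=x^r+\epsilon/\sqrt r,$$

and their difference is $\delta=x^s-x^r$. Let $m_T(y)$ and $m_F(y)$ be the posterior means of the clean latent under the teacher and student distributions. Let $C(y)$ be the teacher's posterior covariance. The unweighted updates are

$$u_{\rm DMD}=m_F(y^s)-m_T(y^s),\qquad u_{\rm DFD}=m_F(y^s)-m_T(y^r).$$

With $J_\theta=\partial_\theta G_\theta(\xi)$, an update $u$ has population gradient $g=\mathbb E[J_\theta^\top u]$ and flow $\dot\theta=-g$. Throughout, $Z$ is a standard normal scalar.

### 3.2 Observation: One Integral Controls Both Denoisers

Posterior odds $L$ correspond to a posterior weight $L/(1+L)$. In a two-point Gaussian test, the odds are lognormal.

**Lemma 1 (Tilting identity).** *For $\lambda>0$, $s\ge0$ and $L=\lambda e^{sZ-s^2/2}$,*

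$$Q(\lambda,s):=\mathbb E\frac{L}{1+L}=\frac{\sqrt\lambda}{2}\,e^{-s^2/8}\;\mathbb E\operatorname{sech}\frac{sZ+\log\lambda}{2}.\tag{1}$$

*Proof.* We have $L/(1+L)=\frac12\sqrt L\operatorname{sech}(\frac12\log L)$. If $\phi$ is the standard normal density, then $\sqrt{L(z)}\,\phi(z)=\sqrt\lambda\,e^{-s^2/8}\phi(z-s/2)$. Shift the integration variable by $s/2$. ∎

For the student, define $B(\kappa)=\mathbb E\tanh(\kappa+\sqrt\kappa Z)$. Since $1-\tanh x=2e^{-2x}/(1+e^{-2x})$,

$$1-B(\kappa)=2Q(1,2\sqrt\kappa)=e^{-\kappa/2}\,\mathbb E\operatorname{sech}(\sqrt\kappa Z).\tag{2}$$

Thus $1-B$ is continuous and positive, decreases strictly from $1$, and is at most $e^{-\kappa/2}$.

For the teacher, insert $\phi\le1/\sqrt{2\pi}$ and $\int_{\mathbb R}\operatorname{sech}=\pi$ in Eq. 1. For $s>0$ this gives

$$Q(\lambda,s)\le\sqrt{\frac{\pi\lambda}{2s^2}}\;e^{-s^2/8}.\tag{3}$$

### 3.3 High Noise: Differentiating the Posterior

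The first proposition already has a short proof. We follow Su et al. and include the derivation of the identity that they cite.

**Proposition 1 (High-noise correction).** *We have*

$$u_{\rm DFD}-u_{\rm DMD}=A\delta,\qquad A=r\int_0^1C(y^r+\gamma\delta)\,d\gamma\succeq0.\tag{4}$$

*If $x^s,x^r,\epsilon$ are held fixed and $r\to0$, then $A=r\Sigma+o(r)$.*

*Proof.* The posterior at $y_\gamma=y^r+\gamma\delta$ is the prior reweighted by $W_\gamma=e^{-r\|X-y_\gamma\|^2/2}\le1$. The derivative $\partial_\gamma W_\gamma=r\langle X-y_\gamma,\delta\rangle W_\gamma$ is bounded. The quotient rule applied to $m_T(y_\gamma)=\mathbb E[XW_\gamma]/\mathbb EW_\gamma$ therefore gives $\partial_\gamma m_T(y_\gamma)=rC(y_\gamma)\delta$, which integrates to Eq. 4.

As $r\to0$, for each $X$ the weight $W_\gamma$ tends to the constant $e^{-\|\epsilon\|^2/2}$, uniformly in $\gamma\in[0,1]$. Dominated convergence with majorant $1+\|X\|^2$ gives $C(y_\gamma)\to\Sigma$ uniformly in $\gamma$. ∎

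### 3.4 Low Noise: Projecting the Shared Noise

**Proposition 2 (Sharp low-noise bound).** *For every $r>0$,*

$$\mathbb E\|u_{\rm DFD}-\delta\|^2\le d/r.\tag{5}$$

*In particular, $u_{\rm DFD}\to\delta$ in mean square as $r\to\infty$. If $\|J_\theta\|_{\rm op}\le K_J$, the DFD population gradient is within $K_J\sqrt{d/r}$ of the gradient of*

$$\mathcal L_{\rm pair}(\theta)=\tfrac12\mathbb E\|G_\theta(\xi)-x^r\|^2=\tfrac12\mathbb E\|G_\theta(\xi)-\mu\|^2+\tfrac12\operatorname{tr}\Sigma.\tag{6}$$

*Proof.* Each clean latent equals its query minus $\epsilon/\sqrt r$, so

$$\sqrt r\,(u_{\rm DFD}-\delta)=\mathbb E[\epsilon\mid y^r]-\mathbb E[\epsilon\mid y^s].$$

Both terms are orthogonal projections of $\epsilon$ in $L^2$. Any such projection $p$ satisfies $\langle p,\epsilon-p\rangle=0$, so it lies on the sphere with diameter $[0,\epsilon]$. Two points of this sphere are at most $\|\epsilon\|_{L^2}=\sqrt d$ apart, which is Eq. 5.

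The gradient bound follows from $\nabla\mathcal L_{\rm pair}=\mathbb E[J_\theta^\top\delta]$ and Cauchy–Schwarz. Eq. 6 follows from the independence of $\xi$ and $x^r$. ∎

The constant in Eq. 5 cannot be lowered. For a deterministic student and the teacher $\mathcal N(0,\lambda I_d)$, the left side equals $d\lambda/(1+r\lambda)$, which tends to $d/r$ as $\lambda\to\infty$.

### 3.5 Three Modes: Separating DFD from DMD

**Model.** Let $F(\rho,\varphi)=(\rho,\ell\cos\varphi,\ell\sin\varphi)$. The teacher has a static mode $x_0=F(0,0)$ of mass $w_0$. It also has two dynamic modes $x_\pm=F(D,\pm\varphi_*)$, each of mass $(1-w_0)/2$, where $0<\varphi_*<\pi/2$. In this subsection the real video is fixed at $x^r=x_+$.

The seed $\xi$ is a uniform sign, and the student is

$$G_\theta(\xi)=F(\bar\rho+v\xi,\ \bar\varphi+a\xi),\qquad\theta=(\bar\rho,v,\bar\varphi,a).$$

Equivalently, $G_\theta(\xi)=\bar x+\xi\hat x$ with

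$$\bar x=(\bar\rho,\ \ell\cos a\cos\bar\varphi,\ \ell\cos a\sin\bar\varphi),\qquad\hat x=(v,\ -\ell\sin a\sin\bar\varphi,\ \ell\sin a\cos\bar\varphi).$$

Motion and diversity are measured by

$$\mathcal A=\mathbb E_\xi\|G_\theta(\xi)-x_0\|^2,\qquad\mathcal V=\|\hat x\|^2=v^2+\ell^2\sin^2a.\tag{7}$$

Bayes' rule gives $m_F(y)=\bar x+\hat x\tanh(r\langle y-\bar x,\hat x\rangle)$, and hence

$$\mathbb E_\epsilon\,m_F(y^s)=\bar x+\xi B(\kappa)\hat x,\qquad\kappa=r\mathcal V.\tag{8}$$

All posterior weights here are softmax functions, whose derivatives are bounded, so both population gradients are smooth in $\theta$.

**Proposition 3 (Stable DFD fixed point).** *Write $\tau=\mathbb E_\epsilon m_T(y^r)=(\tau_\rho,M\cos\beta,M\sin\beta)$. The DFD population gradient has components*

$$\begin{aligned}g_{\bar\rho}&=\bar\rho-\tau_\rho,& g_v&=vB(\kappa),\\ g_{\bar\varphi}&=\ell M\cos a\sin(\bar\varphi-\beta),& g_a&=\ell\sin a\,\bigl[M\cos(\bar\varphi-\beta)-\ell(1-B(\kappa))\cos a\bigr].\end{aligned}\tag{9}$$

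*Suppose $0<M<\ell$. Then $H(a):=[1-B(r\ell^2\sin^2a)]\cos a$ equals $M/\ell$ at exactly one $a^*\in(0,\pi/2)$, and $\theta^*=(\tau_\rho,0,\beta,a^*)$ is an asymptotically stable fixed point.*

*Proof.* By Eq. 8, $g=\mathbb E_\xi\bigl[(\partial_\theta\bar x+\xi\,\partial_\theta\hat x)^\top(\bar x-\tau+\xi B(\kappa)\hat x)\bigr]$. The terms odd in $\xi$ vanish, so $g=\nabla\Phi$ for

$$\Phi=\tfrac12\|\bar x-\tau\|^2+\tfrac12\int_0^{\mathcal V}B(rs)\,ds.$$

Since $\|\bar x-\tau\|^2=(\bar\rho-\tau_\rho)^2+\ell^2\cos^2a+M^2-2\ell M\cos a\cos(\bar\varphi-\beta)$, this is Eq. 9. By Eq. 2, $H$ decreases continuously and strictly from $1$ to $0$ on $[0,\pi/2]$, which determines $a^*$.

On $\Omega=\{0<a<\pi/2,\ |\bar\varphi-\beta|<\pi/2\}$, the first three components of $g$ have the signs of $\bar\rho-\tau_\rho$, $v$ and $\bar\varphi-\beta$. Where these three vanish, $g_a=\ell^2\sin a\,[H(a^*)-H(a)]$ has the sign of $a-a^*$. Hence $\theta^*$ is the strict minimizer and the only critical point of $\Phi$ in $\Omega$. As $\dot\Phi=-\|g\|^2$, Lyapunov's criterion gives asymptotic stability. ∎

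The linear stability found in the original proof is also visible from $\Phi$. The potential is even in each of $\bar\rho-\tau_\rho$, $v$ and $\bar\varphi-\beta$, so its Hessian at $\theta^*$ is diagonal. Its entries are $1$, $B(\kappa)$, $\ell M\cos a^*$ and $-\ell^2H'(a^*)\sin a^*$, all positive by Eq. 2.

**Proposition 4 (DMD trapping).** *Take $(D,\ell,\varphi_*,w_0,r)=(25,1,\pi/3,0.1,0.1)$. A DMD trajectory that starts in*

$$\mathcal U=\{|\bar\rho\pm v|\le0.6,\ |\bar\varphi\pm a|\le0.2\}$$

*never leaves it. At all times it satisfies $\mathcal A\le0.36+2(1-\cos0.2)<0.4$ and $\mathcal V\le0.36+\sin^20.2<0.4$.*

*Proof.* Fix $\theta\in\mathcal U$ and a seed $\xi$ with output $x=F(\rho,\varphi)$. Then $|\rho|,|v|\le0.6$ and $|\varphi|,|a|\le0.2$. These give the bounds on $\mathcal A$ and $\mathcal V$, so only invariance remains.

*The teacher's pull.* Put $h_\pm=x_\pm-x_0=(25,-\frac12,\pm\frac{\sqrt3}2)$. The last two coordinates of $h_\pm$ form a unit vector, so $\langle x-x_0,h_\pm\rangle\le25|\rho|+|\varphi|\le15.2$. The posterior odds of the dynamic modes against the static mode are

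$$L=\tfrac92\sum_\pm\exp\bigl(r\langle x-x_0,h_\pm\rangle+\sqrt r\langle\epsilon,h_\pm\rangle-\tfrac r2\|h_\pm\|^2\bigr).$$

Averaging over $\epsilon_2,\epsilon_3$ leaves $\lambda e^{s\epsilon_1-s^2/2}$, with $s^2=62.5$ and $\lambda\le9e^{1.52}$. Let $\eta_\pm$ be the expected posterior weights of $x_\pm$. Concavity of $L/(1+L)$ and Eq. 3 give

$$\eta:=\eta_++\eta_-\le Q(\lambda,s)\le3\sqrt{\frac{\pi}{125}}\;e^{-7.05}<\frac{0.48}{1150}<0.00042,$$

where we used $\pi<3.2$ and $e^{7.05}>1096\cdot1.05>1150$.

*The flow.* By Eq. 8, the update at this seed, averaged over $\epsilon$, is

$$\bar u=(x-x_0)-\xi(1-B(\kappa))\hat x-\eta_+h_+-\eta_-h_-.$$

Since $\rho=\bar\rho+\xi v$ and $\varphi=\bar\varphi+\xi a$, the other seed's update cancels in their derivatives. Thus $\dot\rho=-\bar u_1$ and $\dot\varphi=-\langle n,\bar u\rangle$, where $n=(0,-\sin\varphi,\cos\varphi)$. We have $\langle n,x-x_0\rangle=\sin\varphi$, $\langle n,\hat x\rangle=\frac12\sin2a$ and $|\langle n,h_\pm\rangle|\le1$.

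By Eq. 2, $0<1-B(\kappa)\le e^{-v^2/20}$. The function $ve^{-v^2/20}$ increases on $[0,0.6]$ to $0.6e^{-0.018}\le0.6/1.018$. Therefore, everywhere in $\mathcal U$,

$$\begin{aligned}|\dot\rho+\rho|&\le|v|e^{-v^2/20}+25\eta<0.5894+0.0105<0.6,\\ |\dot\varphi+\sin\varphi|&\le\tfrac12\sin0.4+\eta<0.196<\sin0.2.\end{aligned}$$

So $\rho\dot\rho<0$ when $|\rho|=0.6$, and $\varphi\dot\varphi<0$ when $|\varphi|=0.2$. This holds for both seeds, so the field points strictly inward on every face of $\mathcal U$. ∎

## 4 Discussion

### 4.1 Comparison with the Original Proofs

Table 1 lists the steps that have changed. Its first three rows were separate inputs to the original analysis and are now consequences of Lemma 1.

**Table 1: Ingredients of the two analyses.**

| Step | Su et al. (2026) | This paper |
|---|---|---|
| Monotonicity of $B$ | Used without proof | Eq. 2 |
| Repulsion between seeds | MMSE interpretation and linear estimator | Eq. 2 |
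| Weight of the dynamic modes | Numerical evaluation of a closed form: $6.5\times10^{-4}$ | Jensen and Eq. 3: $4.2\times10^{-4}$ |
| Stability of $\theta^*$ | Jacobian of the flow | Signs of $\nabla\Phi$ |
| Low-noise error | Two MMSE bounds, then combined: $4d/r$ | Diameter of a sphere: $d/r$ |

### 4.2 Limitations

The gain is largest for Propositions 2 and 4, and more modest for Proposition 3. For Proposition 1 we claim only a self-contained version of the known argument. Like the original analysis, ours assumes exact denoisers and a fixed noise level, and it gives no guarantee for trained video models. We do not reproduce the numerical illustrations of Su et al., although Appendix A proves the DFD convergence that they report.

## 5 Conclusion

We reproved the four propositions behind noise-stage routing under their original hypotheses. One tilting identity controls both denoisers in the three-mode model, and one projection argument gives the optimal low-noise bound.

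## A Same Start, Different Outcomes: Convergence of DFD

Su et al. report, without proof, that DFD reaches $\theta^*$ from $\theta_0=(0.01,0.02,0.01,0.02)$. The potential $\Phi$ gives a proof. Nothing in §3 depends on this appendix.

**Proposition 5 (Basin of attraction).** *If $0<M<\ell$, every DFD trajectory that starts in $\Omega$ converges to $\theta^*$. For the parameters of Proposition 4, the DFD trajectory from $\theta_0$ has a limit with $\mathcal A>623$ and $\mathcal V>0$, while the DMD trajectory from $\theta_0$ always has $\mathcal A<0.4$.*

*Proof.* By Eq. 9, the quantities $|\bar\rho-\tau_\rho|$, $|v|$ and $|\bar\varphi-\beta|$ do not increase in $\Omega$. The set $\{a=0\}$ is invariant, so it is not reached in finite time. At $a=\pi/2$ we have $\dot a=-\ell M\cos(\bar\varphi-\beta)<0$. The trajectory is therefore bounded and stays in $\Omega$.

The limit set of a bounded gradient trajectory is connected and consists of critical points. Here the only candidates are $\theta^*$ and $(\tau_\rho,0,\beta,0)$. Near the second, the bracket in $g_a$ is close to $M-\ell<0$, so $\dot a>0$ whenever $a>0$. The limit is therefore $\theta^*$.

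For the stated parameters, the last two coordinates of $\tau$ are an average, with positive weights, of unit vectors at angles $0$ and $\pm\pi/3$. Hence $0<M<1$ and $|\beta|<\pi/3$, so $\theta_0\in\Omega\cap\mathcal U$.

At the query $y^r$, deleting $x_-$ from the teacher can only increase the posterior weight of $x_0$. By Eq. 1, the expectation of this weight is thus at most $Q(2/9,\sqrt{62.6})<e^{-7}<10^{-3}$. It follows that $\tau_\rho>24.97$ and $\mathcal A(\theta^*)\ge\tau_\rho^2>623$. Also $\mathcal V(\theta^*)=\sin^2a^*>0$. The claim about DMD is Proposition 4. ∎
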